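# Locally optimal shapes in 3D contact problems with vanishing Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit programming approach to contact shape optimization assumes a small friction coefficient $F$ and searches for local solutions. Do these tend to local solutions of the frictionless problem as $F\to0$? They need not. For a fixed mesh, generic smooth data and a polyhedral design set, we determine all local minimizers for small $F$ from the frictionless problem and a sign test on its adjoint variables. For an isotropic 3D layer with $2k$ design variables and $p$ contact nodes, suitable mesh-dependent data give at least $cp^k$ local minimizers, although the frictionless objective is strictly convex. In an interior frictionless basin without weak contact, the additional minimizers can divert steepest descent in 3D only from a set of measure $O(F\log(1/F))$. In 2D they can attract an open set independent of $F$. A one-parameter example shows that such minimizers also occur in the continuous problem.

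## 1. Introduction

Consider an elastic body $\Omega\subset\mathbb R^{q+1}$, clamped on $\Gamma_u$, loaded on $\Gamma_p$ and facing a rigid plane along $\Gamma_c$. The case of main interest is $q=2$; we keep $q=1$ for comparison. After a finite element discretization with $p$ contact nodes, the design of $\Gamma_c$ becomes the mathematical program with equilibrium constraints (MPEC)

$$\text{minimize } f(\alpha,u,\lambda)\quad\text{subject to (2) and }\alpha\in U_{ad},\tag{1}$$

with the state problem

$$\begin{aligned}&A(\alpha)u=l(\alpha)+(r,\lambda),\\&0\le\lambda\perp\gamma:=u_\nu+g(\alpha)\ge0,\\&-r^i\in F\lambda^i\,\partial\|u_\tau^i\|,\qquad i=1,\dots,p.\end{aligned}\tag{2}$$

Here $u=(u_\tau,u_\nu)\in\mathbb R^{qp}\times\mathbb R^p$ collects the contact displacements, $r$ and $\lambda$ are the tangential and normal contact forces, and $g(\alpha)$ is the initial gap. We assume throughout that

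- $U_{ad}\subset\mathbb R^n$ is a compact convex polyhedron with interior points (affine equality constraints have been eliminated);
- $A,l,g,f$ are $C^\infty$ for $\alpha$ near $U_{ad}$;
- $A(\alpha)$ is symmetric positive definite.

This is the model of Beremlijski, Haslinger, Kočvara, Kučera and Outrata [2]; its plane version appears in [1]. As shown there, for all sufficiently small $F\ge0$ problem (2) has a unique solution $S_F(\alpha)$, locally Lipschitz in $\alpha$. Then (1) amounts to minimizing the composite objective $\Theta_F(\alpha)$ over $U_{ad}$, and a bundle method can be applied.

Testing (2) with $u$ gives $\langle Au,u\rangle\le\langle l,u\rangle-\langle\lambda,g\rangle$, while $\|\lambda\|\le c(1+\|u\|)$. The states are therefore bounded and, by uniqueness, jointly continuous in $(F,\alpha)$. So $\Theta_F\to\Theta_0$ uniformly, and global minimizers accumulate only at frictionless global minimizers. But a bundle method is local, which leads to our question.

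*Which designs are limits of local minimizers of $\Theta_F$ as $F\downarrow0$?*

Theorem 1 answers this for almost all perturbations of the load and of the linear part of $f$. Besides the frictionless local minimizers there may be further limits, which we call *ghosts*. At a ghost some contact nodes happen to have zero frictionless slip, and $\Theta_0$ has a direction of descent. Theorem 6 shows that ghosts affect steepest descent very differently in 2D and 3D. Theorem 7 finds the largest possible order of their number for pressure tracking in full contact. The mesh is fixed when $F\to0$, except in Proposition 8, which concerns the continuous problem.

**Earlier work.** The convergence of the implicit programming approach for a fixed $F$ has recently been studied in [3]. Lipschitz dependence of the plane discrete state on $F$ is proved in [4]; this gives no control of local minimizers. Our genericity argument follows the pattern used for complementarity constraints by Scholtes and Stöhr [5] and by Jongen, Rückmann and Shikhman [6]. Their nondegeneracy conditions fail for the friction law at $F=0$, where the stick region collapses. Lämmel and Shikhman [7] trace stationary points through another singular limit, the Scholtes regularization, and generically find a one-to-one correspondence. For definable families, Schechtman [8] shows that limits of Clarke subgradients project onto gradients along a stratification. This suggests looking for critical points on strata, but does not say which of them are limits of minimizers. The volume estimate in Section 5 is in the spirit of Aizenman's work on sets avoided by flows [9]. We know of no earlier treatment of the question above.

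**Outline.**

(i) Implicit programming approach as friction vanishes (Section 2)

(ii) Local solution of the state problem (Section 3)

(iii) Computation of local minimizers (Section 4)

(iv) Steepest descent in 2D and 3D (Section 5)

(v) Test examples (Section 6)

## 2. Implicit programming approach as friction vanishes

For $F>0$ we label the state of a node as in [2].

| | strong contact, $\lambda^i>0$ | weak contact, $\lambda^i=\gamma^i=0$ | no contact, $\gamma^i>0$ |
|---|---|---|---|
| $u^i_\tau\ne0$ | $M_1$ | $M_2$ | $L$ |
| $u^i_\tau=0$, $\Vert r^i\Vert=F\lambda^i$ | $M_3^-$ | $M_4$ | $L$ |
| $u^i_\tau=0$, $\Vert r^i\Vert<F\lambda^i$ | $M_3^+$ | | |

Fix $\bar\alpha\in U_{ad}$ with frictionless state $(\bar u,\bar\lambda,\bar\gamma)$, and put

$$P=\{i\mid\bar\lambda^i>0\},\quad W=\{i\mid\bar\lambda^i=\bar\gamma^i=0\},\quad I=\{i\in P\cup W\mid\bar u^i_\tau=0\}.$$

The nodes in $I$ are called *pinned*.

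The *reference problem* consists of the first line of (2), the condition $\gamma^P=0$, and zero contact forces outside $P\cup W$. The forces $t=(r^{P\cup W},\lambda^W)$ are prescribed. This linear problem determines $u$ and $\lambda^P$ as smooth functions of $(\alpha,t)$. Write $J(\alpha,t)$ for the resulting value of $f$. The displacements conjugate to $t$ have the form

$$(u_\tau^{P\cup W},\gamma^W)=V(\alpha)+C(\alpha)t.\tag{3}$$

The compliance $C$ is a principal submatrix of the inverse of a principal submatrix of $A$. Hence it is positive definite, with $C\succeq\|A\|^{-1}\mathrm{Id}$. Let $h(\alpha)$ be the subvector of $V(\alpha)$ corresponding to $(u^I_\tau,\gamma^W)$.

Let $G$ be the face of $U_{ad}$ with $\bar\alpha\in\operatorname{ri}G$, and let $Y$ be the subspace parallel to $G$. Near $\bar\alpha$ we have $U_{ad}=\bar\alpha+Y+K$ with a pointed polyhedral cone $K\subset Y^\perp$. Our first condition is

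**(R1)** $\ \nabla h(\bar\alpha)$ maps $Y$ onto $\mathbb R^{q|I|+|W|}$.

Under (R1), $\mathcal M=\{\alpha\in\operatorname{ri}G\mid h(\alpha)=0\}$ is a manifold near $\bar\alpha$, and $\Theta_0=J(\cdot,0)$ on it. We call $\bar\alpha$ *critical* if it is a critical point of $\Theta_0|_{\mathcal M}$. In that case there are unique $a$ and $\sigma\in Y^\perp$ with

$$\nabla_\alpha J(\bar\alpha,0)=\nabla h(\bar\alpha)^Ta+\sigma.\tag{4}$$

Extend $a$ by zeros to the length of $t$ and define the adjoint displacement

$$b=\nabla_tJ(\bar\alpha,0)-C(\bar\alpha)a.\tag{5}$$

We write $a^i,b^i\in\mathbb R^q$ for tangential components and $a_\nu^j,b_\nu^j$ for normal ones. The *test numbers* of a critical design are

$$\langle a^i,b^i\rangle\ \ (i\in I),\qquad a_\nu^j,\ b_\nu^j\ \ (j\in W),\qquad\langle\sigma,\omega\rangle\ \ (\omega\text{ generating an extreme ray of }K).$$

Our second condition is

**(R2)** the Hessian of $\Theta_0|_{\mathcal M}$ at $\bar\alpha$ is nonsingular, and no test number vanishes.

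The data are *regular* if (R1) holds at every design and (R2) at every critical design.

**Definition.** A critical design is a *trap* if $I\cap W=\emptyset$, the Hessian of $\Theta_0|_{\mathcal M}$ is positive definite, and all test numbers are positive. A *ghost* is a trap with $I\neq\emptyset$.

None of these notions involves solving a problem with friction.

**Theorem 1.** *Let the data be regular. Then there are finitely many traps. There are also $F_1>0$ and, for each trap $\bar\alpha$, a smooth curve $F\mapsto\alpha_F$ on $[0,F_1)$ with $\alpha_0=\bar\alpha$, such that the following holds.*

*(i) For $0<F<F_1$, the local minimizers of $\Theta_F$ on $U_{ad}$ are exactly the points $\alpha_F$. They are strict and pairwise distinct.*

*(ii) At $\alpha_F$, $F>0$, the nodes in $I$ are of type $M_3^-$, those in $W$ are of type $M_2$, and all others are of type $M_1$ or $L$.*

*(iii) The traps with $I=\emptyset$ are exactly the local minimizers of $\Theta_0$. At a ghost, $\Theta_0$ has a negative derivative along some smooth admissible curve.*

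**Proposition 2.** *Replace $l$ by $l+l_0$ and $f$ by $f+\langle f_0,\alpha\rangle$. For almost every $l_0$, (R1) holds at all designs. For almost every $(l_0,f_0)$, the data are regular.*

*Proof.* It suffices to treat one of the finitely many choices of $(P,W,I,G)$. Suitable components of $l_0$ act on $u$ exactly as $t$ does. By (3), $h$ is therefore a submersion in $l_0$, and the parametric transversality theorem gives the first assertion.

Fix such an $l_0$ and let $J$ denote the objective without $f_0$. The map

$$\Xi(\alpha,a,\sigma)=\nabla h(\alpha)^Ta+\sigma-\nabla_\alpha J(\alpha,0)$$

sends the $n$-dimensional manifold $\mathcal M\times\mathbb R^{q|I|+|W|}\times Y^\perp$ to $\mathbb R^n$. Condition (4) for the perturbed objective reads $\Xi=f_0$. The derivative of $\Xi$ is singular exactly when the Hessian in (R2) is. By Sard's theorem this happens only for a null set of $f_0$.

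For fixed $\alpha$, each test number is a polynomial in $(a,\sigma)$ that does not involve $f_0$. It is not the zero polynomial, because the diagonal blocks of $C$ are positive definite. So the test numbers vanish only on a null set, whose image under $\Xi$ is null. Fubini's theorem completes the proof. ∎

## 3. Local solution of the state problem

We introduce coordinates in which the constraints at different nodes decouple. Let $x$ and $s$ be the orthogonal projections of $\alpha-\bar\alpha$ onto $Y\cap\ker\nabla h(\bar\alpha)$ and $Y^\perp$. For $i\in I$, abbreviate $u^i=u^i_\tau$ and write $r^i=-\lambda^i\rho^i$. Put $z=(x,s,u^I,\rho^I,\gamma^W,\lambda^W)$ and

$$Z_F=\{z\mid s\in K,\ \ \rho^i\in F\partial\|u^i\|\ (i\in I),\ \ 0\le\gamma^j\perp\lambda^j\ge0\ (j\in W)\}.$$

**Proposition 3.** *Let (R1) hold at $\bar\alpha$. There are smooth maps $\hat\alpha(F,z)$ and $\Psi(F,z)$, defined near $(0,0)$, with the following properties for small $F\geq0$.*

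*(a) For $z\in Z_F$ near $0$, we have $\hat\alpha(F,z)\in U_{ad}$ and $\Theta_F(\hat\alpha(F,z))=\Psi(F,z)$. Every admissible $\alpha$ near $\bar\alpha$ is obtained from some such $z$, with $z\to0$ as $(F,\alpha)\to(0,\bar\alpha)$. If $I\cap W=\emptyset$, this $z$ is unique and Lipschitz in $\alpha$.*

*(b) If $j\in I\cap W$ and $\lambda^j=0$, then $\hat\alpha$ and $\Psi$ do not depend on $\rho^j$.*

*(c) The design $\bar\alpha$ is critical if and only if $\nabla_x\Psi(0,0)=0$. In that case $\nabla^2_{xx}\Psi(0,0)$ is the Hessian of $\Theta_0|_{\mathcal M}$, and at $(0,0)$*

$$\nabla_s\Psi=\sigma,\quad\nabla_{u^i}\Psi=a^i,\quad\nabla_{\rho^i}\Psi=-\bar\lambda^ib^i,\quad\partial_{\gamma^j}\Psi=a^j_\nu,\quad\partial_{\lambda^j}\Psi=b^j_\nu.\tag{6}$$

*Proof.* For $(F,\alpha)$ near $(0,\bar\alpha)$, the state satisfies $\lambda^P>0$, has positive gaps outside $P\cup W$, and has $u_\tau^i\ne0$ on $(P\cup W)\setminus I$. Hence it solves the reference problem with

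$$r^i=-\lambda^i\rho^i\quad(i\in I),\qquad r^i=-F\lambda^i\frac{u^i_\tau}{\|u^i_\tau\|}\quad(i\in(P\cup W)\setminus I).\tag{7}$$

Insert the reference functions $u(\alpha,t)$ and $\lambda^P(\alpha,t)$ into (7). At $F=0$, $\rho=0$ the right-hand sides vanish identically. So the implicit function theorem gives $r$ as a smooth function of $(F,\alpha,\rho^I,\lambda^W)$, and $r=0$ when $F=0$ and $\rho=0$. At the base point, for $dF=0$, we have $dr^i=-\bar\lambda^i d\rho^i$ on $I$ and $dr^i=0$ elsewhere.

By (R1), the map $\alpha\mapsto(x,s,h(\alpha))$ has a nonsingular derivative at $\bar\alpha$. A second application of the implicit function theorem therefore replaces $\alpha$ by $(x,s,u^I,\gamma^W)$. This defines $\hat\alpha$ and $\Psi$.

The conditions of (1) not yet imposed are those defining $Z_F$, together with strict inequalities that persist by continuity. This proves (a); note that $\|\rho^i\|\le F$, and that $\rho^i=-r^i/\lambda^i$ for $i\in P$. Assertion (b) is visible in (7).

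At $F=0$, with all other variables zero, $x$ parametrizes $\mathcal M$. This gives the first two claims of (c). Finally, (3)–(5) yield, for $dF=0$,

$$dJ=\langle\sigma,ds\rangle+\langle a,d(u^I,\gamma^W)\rangle+\langle b,dt\rangle,$$

which is (6). ∎

## 4. Computation of local minimizers (sensitivity analysis)

We shall see that local minimizers solve the system

$$\begin{gathered}s=0,\qquad u^I=0,\qquad\gamma^W=\lambda^W=0,\qquad\rho^i=Fw^i,\\ \nabla_x\Psi=0,\qquad w^i=-\frac{\nabla_{\rho^i}\Psi}{\|\nabla_{\rho^i}\Psi\|}\qquad(i\in I).\end{gathered}\tag{8}$$

For $q=2$ we write $w(\theta)=(\cos\theta,\sin\theta)$.

**Proposition 4.** *Let the data be regular. Suppose that along a sequence $F\downarrow0$, local minimizers of $\Theta_F$ converge to $\bar\alpha$. Then $\bar\alpha$ is a trap, and eventually the coordinates of these minimizers satisfy (8).*

*Proof.* By Proposition 3(a), the coordinates $z$ are local minimizers of $\Psi(F,\cdot)$ on $Z_F$ and tend to $0$. The variable $x$ is unconstrained, so $\nabla_x\Psi=0$ and $\nabla_{xx}^2\Psi\succeq0$. In the limit $\bar\alpha$ is critical, and by (R2) its Hessian is positive definite. We now vary the other groups of variables one at a time, using (6) and (R2).

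*Design constraints.* We have $\langle\nabla_s\Psi,\omega\rangle\ge0$ for $\omega\in K$. Hence $\sigma$ is positive on the extreme rays of $K$, and eventually $\nabla_s\Psi$ is positive on $K\setminus\{0\}$. This forces $s=0$.

*Nodes $j\in W$.* If $\gamma^j>0$ along a subsequence, then $\partial_{\gamma^j}\Psi=0$ there, contradicting $a^j_\nu\ne0$. Likewise, $\lambda^j>0$ contradicts $b^j_\nu\neq0$. So eventually $\gamma^j=\lambda^j=0$ and both partial derivatives are nonnegative. It follows that $a_\nu^j,b_\nu^j>0$.

*Nodes $j\in I\cap W$.* We have just seen that $\lambda^j=0$. By Proposition 3(b), any small change of $u^j$ can be made feasible by changing $\rho^j$, with no further effect on the design or the objective. Therefore $\nabla_{u^j}\Psi=0$, which contradicts $a^j\ne0$. Thus $I\cap W=\emptyset$.

For $i\in I$ we now have $\bar\lambda^i>0$, and three types are possible.

*Type $M_3^+$.* Here $\rho^i$ is unconstrained, so $\nabla_{\rho^i}\Psi=0$. This can occur only finitely often, because $b^i\ne0$.

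*Type $M_1$.* If $q=1$, then $\nabla_{u^i}\Psi=0$, which can occur only finitely often, because $a^i\ne0$. If $q=2$, let $\phi(\kappa,\theta)$ be the value of $\Psi$ at $u^i=\kappa w(\theta)$, $\rho^i=Fw(\theta)$, where $\kappa>0$. At the minimizer, $\phi_\kappa=\langle\nabla_{u^i}\Psi,w\rangle=0$, so $|\langle\nabla_{u^i}\Psi,w'\rangle|=\|\nabla_{u^i}\Psi\|$. Moreover,

$$\phi_{\kappa\kappa}=O(1),\qquad\phi_{\theta\theta}=O(\kappa+F),\qquad\phi_{\kappa\theta}=\langle\nabla_{u^i}\Psi,w'\rangle+O(\kappa+F).$$

Along a subsequence of this type we would have $\det\nabla^2\phi\to-\|a^i\|^2<0$, which is impossible at minimizers.

*Type $M_3^-$.* This is the only case left, so eventually $u^i=0$ and $\rho^i=Fw^i$ with $\|w^i\|=1$. Minimality over the ball $\|\rho^i\|\le F$ gives the formula for $w^i$ in (8). In particular $w^i\to b^i/\|b^i\|$. Moving $u^i$ in the direction $w^i$ is feasible, so $\langle\nabla_{u^i}\Psi,w^i\rangle\ge0$. In the limit $\langle a^i,b^i\rangle\ge0$, and (R2) makes this strict. ∎

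**Proposition 5.** *Let $\bar\alpha$ be a trap satisfying (R1). For small $F\ge0$, system (8) has exactly one solution $z_F$ in a fixed neighborhood of $0$, and it is smooth in $F$. For small $F>0$, the design $\alpha_F=\hat\alpha(F,z_F)$ is a strict local minimizer of $\Theta_F$.*

*Proof.* Regard the second line of (8) as equations for $(x,w)$. At $F=0$ they are solved by $x=0$, $w^i=b^i/\|b^i\|$. The Jacobian there is block triangular, with diagonal blocks $\nabla^2_{xx}\Psi$ and the identity. Any solution with small $(F,x)$ has $w$ close to this value. The first assertion thus follows from the implicit function theorem.

Fix a small $F>0$. Near $z_F$, the friction constraint at $i\in I$ is parametrized by

$$u^i=\kappa_i\,w(\theta_i),\qquad\rho^i=(F-\kappa_i')\,w(\theta_i),\qquad0\le\kappa_i\perp\kappa_i'\ge0.\tag{9}$$

For $q=1$ there is no angle, and $w(\theta_i)$ is replaced by the constant $w^i$. At $z_F$,

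$$\partial_{\kappa_i}\Psi=\frac{\langle a^i,b^i\rangle}{\|b^i\|}+O(F)>0,\qquad\partial_{\kappa'_i}\Psi=\bar\lambda^i\|b^i\|+O(F)>0.$$

The derivatives in $\gamma^j$, in $\lambda^j$ and along the extreme rays of $K$ are positive too. Put $\zeta=(s,\gamma^W,\lambda^W,\kappa,\kappa')$, and let $\chi(x,\theta)$ be the value of $\Psi$ at $\zeta=0$. Then for some $c>0$,

$$\Psi\ge\chi(x,\theta)+c\|\zeta\|\qquad\text{on }Z_F\text{ near }z_F.$$

By (8), $\nabla\chi=0$ at $z_F$, and

$$\nabla^2\chi=\begin{pmatrix}\nabla^2_{xx}\Psi(0,0)+O(F)&O(F)\\O(F)&F\operatorname{diag}(\bar\lambda^i\|b^i\|)+O(F^2)\end{pmatrix}.$$

Taking the Schur complement shows that this matrix is positive definite for small $F>0$. So $z_F$ is a strict local minimizer on $Z_F$. Since $I\cap W=\emptyset$, Proposition 3(a) transfers this to $\alpha_F$. ∎

*Proof of Theorem 1.* By Propositions 4 and 5, every design has an open neighborhood with the following property. For all small $F>0$ it contains no local minimizer of $\Theta_F$, except $\alpha_F$ if the design is a trap. By Proposition 5, such a neighborhood contains no other trap. A finite subcover of $U_{ad}$ gives finiteness and (i). Assertion (ii) is read off from (8).

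At $F=0$ the variables $u^I$ are unconstrained in $Z_0$. At a ghost $a^I\neq0$, so moving $u^I$ in the direction $-a^I$ gives the curve in (iii). A local minimizer of $\Theta_0$ is critical and has $a^I=0$, so $I=\emptyset$ by (R2). The arguments in Proposition 4 for $x$, $s$ and $W$ then show that it is a trap. Conversely, when $I=\emptyset$ the proof of Proposition 5 also applies at $F=0$. ∎

*Remark.* The talk version of [2] leaves open the exact coderivative at $M_4$ and notes that no $PC^1$ representation of the control-state map is available. By Theorem 1, for regular data and small $F$, the type $M_4$ occurs at no local minimizer. Moreover, $S_F$ is $PC^1$ near each local minimizer. Indeed, drop the constraint $s\in K$. By (9), $Z_F$ is then locally a finite union of pieces, each smoothly parametrized by a cone $\mathbb R^{n_1}\times\mathbb R_+^{n-n_1}$. On each piece $\hat\alpha$ has a Lipschitz inverse, hence a nonsingular Jacobian. The local inverses supply the smooth selections.

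*Remark.* At a ghost with $W=\emptyset$, adding the inequalities $\langle a^i,b^i\rangle>0$ gives $\langle a,Ca\rangle<\langle a,\nabla_tJ\rangle$. Hence

$$\|a\|<\|A\|\,\|\nabla_{r^I}J\|.$$

On quasi-uniform 3D meshes $\|A\|$ is at most of the order of the mesh size. So on fine meshes these ghosts have small multipliers, as long as $\nabla_{r^I}J$ stays bounded.

## 5. Steepest descent in 2D and 3D

The sign test is the same in both dimensions, but the influence of ghosts on descent is not. By a *trajectory* we mean an absolutely continuous solution of $\dot\alpha\in-\bar\partial\Theta_F(\alpha)$, where $\bar\partial$ is the Clarke subdifferential.

**Theorem 6.** *Let the data be regular.*

*(i) Let $q=2$, and let $D$ be a connected component of $\{\Theta_0<\vartheta\}$ with $\overline D\subset\operatorname{int}U_{ad}$. Assume that no design in $\overline D$ has a weak contact node at $F=0$, and that $\nabla\Theta_0$ has only one zero $\alpha^*$ in $\overline D$. Then, as $F\downarrow 0$, all trajectories starting in $D$ outside a set of measure $O(F\log(1/F))$ converge to $\alpha^*_F$.*

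*(ii) Let $q=1$, and let $\bar\alpha\in\operatorname{int}U_{ad}$ be a ghost with $|I|=1$ and $W=\emptyset$. There is a nonempty open set, independent of $F$, such that for all small $F>0$ every trajectory starting in it converges to $\alpha_F$.*

*Proof of (i).* The set $P$ is constant on $\overline D$. The point $\alpha^*$ minimizes $\Theta_0$ on $D$, so it is a trap without pinned nodes. Let $d(\alpha)$ be the minimum of $1$ and the frictionless slips $\|\bar u_\tau^i(\alpha)\|$, $i\in P$. This function is Lipschitz. By (R1), each $\bar u^i_\tau$ is a submersion into $\mathbb R^2$ at its zeros. Hence, for small $\delta$,

$$\operatorname{vol}(D\cap\{d\le\delta\})\le c\delta^2,\qquad\int_{D\cap\{d\ge\delta\}}d^{-2}\le c\log(1/\delta).\tag{10}$$

*Step 1: derivative bounds.* Since $r=O(F)$, the slips with and without friction differ by $O(F)$. If $\Lambda$ is large and $d\ge\Lambda F$, all nodes in $P$ therefore slide by at least $d/2$. Then $r=R(\alpha,r)$, where $R^i=-F\lambda^iu^i_\tau/\|u_\tau^i\|$. We have $\|\nabla R\|\le cF/d\le\frac12$ and $\|\nabla^2R\|\le cF/d^2$, with $c$ independent of $\Lambda$. Implicit differentiation shows that $\Theta_F=J(\alpha,r(\alpha))$ is smooth there, with

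$$\|\nabla\Theta_F-\nabla\Theta_0\|\le c'F/d,\qquad\|\nabla^2\Theta_F-\nabla^2\Theta_0\|\le c'F/d^2.\tag{11}$$

*Step 2: trajectories that keep $d>\Lambda F$.* Choose $\vartheta_*>\Theta_0(\alpha^*)$ so that $D_*=D\cap\{\Theta_0\le\vartheta_*\}$ is a small compact neighborhood of $\alpha^*$ on which $d>0$. By (11), $\Theta_F\to\Theta_0$ in $C^2$ on $D_*$. So for small $F$ the only zero of $\nabla\Theta_F$ in $D_*$ is $\alpha_F^*$.

Let $\mu>0$ be the minimum of $\|\nabla\Theta_0\|$ on $\overline D\cap\{\Theta_0\ge\vartheta_*\}$, and fix $\Lambda\ge2c'/\mu$. Along a trajectory, $\frac{d}{dt}\Theta_0\le-\mu^2/2$ whenever $d\geq\Lambda F$ and $\Theta_0\ge\vartheta_*$. Thus a trajectory that avoids $\{d\le\Lambda F\}$ up to time $T=2(\vartheta-\vartheta_*)/\mu^2$ stays in $D$ and reaches $D_*$. It then remains in $D_*$ and converges to $\alpha_F^*$.

*Step 3: the exceptional set.* By (10), the starting points with $d\le2\Lambda F$ have measure $O(F^2)$. For the others, let $\varphi_t$ denote the flow and introduce the clock

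$$X(t)=\int_0^tF\,d(\varphi_{t'}\alpha)^{-2}\,dt'.$$

The speed is bounded uniformly in $F$. So passing from $d=2\Lambda F$ to $d=\Lambda F$ requires a time at least $c_1F$ in the region $d\le2\Lambda F$. During this time $X$ increases by at least $2\eta:=c_1/(4\Lambda^2)$.

Let $G_t$ be the set of starting points with $X(t)<\eta$. Their trajectories remain in $D\cap\{d>\Lambda F\}$ up to time $t$, and $\varphi_t$ is injective on $G_t$. Liouville's formula and (11) give, for $t\le T$,

$$\det\nabla\varphi_t=\exp\Big(-\int_0^t\Delta\Theta_F\Big)\ge e^{-c(T+\eta)}\quad\text{on }G_t.$$

Let $\mathcal E$ be the set of starting points whose clock reaches $\eta$ by time $T$. Fubini's theorem, a change of variables and (10) yield

$$\eta\operatorname{vol}\mathcal E\le\int_0^T\!\!\int_{G_t}\frac{F}{d(\varphi_t\alpha)^2}\,d\alpha\,dt\le Te^{c(T+\eta)}F\int_{D\cap\{d\ge\Lambda F\}}d^{-2}=O(F\log(1/F)).$$

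Step 2 applies to all remaining starting points.

*Proof of (ii).* Let $I=\{i\}$. After reversing the tangential axis if necessary, $a^i,b^i>0$. Solve (7) as in Section 3. This expresses the objective and the slip of node $i$ as smooth functions $\hat J(F,\alpha,\rho)$ and $\hat u(F,\alpha,\rho)$. At the base point,

$$\nabla_\alpha\hat u=\nabla h\neq0,\quad\nabla_\alpha\hat J=a^i\nabla h,\quad\hat u_\rho=-\bar\lambda^iC_{ii},\quad\hat J_\rho=-\bar\lambda^i(b^i+C_{ii}a^i).$$

Work in a small closed ball $\mathcal B$ around $\bar\alpha$, independent of $F$, and put $v_F=\hat u(F,\cdot,F)$.

- On $H_F=\mathcal B\cap\{v_F\ge0\}$ we have $\Theta_F=\hat J(F,\cdot,F)$. The gradient of this function is close to $a^i\nabla h$.
- Where $v_F$ is slightly negative, the node sticks and $\rho$ is determined by $\hat u=0$. The gradient of the resulting smooth function is close to $-(b^i/C_{ii})\nabla h$.

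In the second region $v_F$ increases along trajectories. Hence no trajectory leaves $H_F$ through $\{v_F=0\}$. Near this hypersurface $\Theta_F$ is the maximum of the two smooth functions. So the chain rule gives $\frac d{dt}\Theta_F=-\|\dot\alpha\|^2$ almost everywhere while the trajectory is in $H_F$.

Since $a^i>0$ and the Hessian on $\mathcal M$ is positive definite, $\bar\alpha$ is the only minimizer of $\Theta_0$ on $H_0$ if $\mathcal B$ is small. So there is $\delta>0$ such that $\Theta_F\ge\Theta_0(\bar\alpha)+2\delta$ on $H_F\cap\partial\mathcal B$ for all small $F$. Choose an open ball whose closure lies in

$$\operatorname{int}\mathcal B\cap\{h>0\}\cap\{\Theta_0<\Theta_0(\bar\alpha)+\delta\}.$$

For small $F$, trajectories starting in this ball never leave $H_F$. They satisfy $\int_0^\infty\|\dot\alpha\|^2<\infty$, so they accumulate at a Clarke stationary point.

A stationary point in $H_F$ must lie on $\{v_F=0\}$, and the common tangential derivative of the two functions must vanish there. It thus solves (8) and equals $\alpha_F$. Since $\alpha_F$ is a strict local minimizer and $\Theta_F$ is nonincreasing along the trajectory, the whole trajectory converges to it. ∎

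## 6. Test examples

We use the pressure tracking objective of [2], $f=\frac12\|\lambda-\lambda_*\|^2$. Consider the class of problems

**(T)** $A$ and $l$ are constant, $g(\alpha)=B\alpha$ with $B$ injective, $U_{ad}$ is a cube, and at $F=0$ all nodes are in strong contact for all designs.

Put $C=A_{\tau\tau}^{-1}$, $E=CA_{\tau\nu}$ and $\Sigma=A_{\nu\nu}-A_{\nu\tau}CA_{\tau\nu}$. In full contact,

$$u_\tau=C(l_\tau+r)+EB\alpha,\qquad\lambda=E^T(l_\tau+r)-l_\nu-\Sigma B\alpha.\tag{12}$$

Thus $\Theta_0$ is a strictly convex quadratic. With the residual $e=\lambda-\lambda_*$, we have

$$\nabla_\alpha J=-B^T\Sigma e,\qquad\nabla h=(EB)^I,\qquad b=Ee-Ca.\tag{13}$$

### Four nodes

Let $q=2$, $p=4$ and $C=\mathrm{Id}$, $\Sigma=\mathrm{Id}$. Let $E$ vanish except for the two rows of node 4, which are $(1,0,1,0)$ and $(0,1,0,0)$. Take

$$g=(\alpha_1,\alpha_2,0,0),\quad l_\nu=-(4,4,4,1),\quad\lambda_*=(5,4,1,1),\quad U_{ad}=[-2,2]^2,$$

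with $l_\tau^4=0$ and $l^i_\tau=(1,0)$ for $i\le3$. For $F\le1$ all nodes are in contact and $r^4=-\Pi(\alpha)$, where $\Pi$ projects onto the disc of radius $F$. Hence

$$2\Theta_F=(1+\alpha_1+\Pi_1)^2+(\alpha_2+\Pi_2)^2+(3-\Pi_1)^2.$$

The frictionless minimizer is $(-1,0)$. The origin is a ghost, with $I=\{4\}$ and $a^4=b^4=(1,0)$.

Here $\alpha_F=(F,0)$. The radial derivatives at this point are $5F-1$ from inside the disc and $1+2F$ from outside. On the circle,

$$\Theta_F=5+2F^2-F\cos\theta+\tfrac12F^2\cos^2\theta.$$

So $\alpha_F$ is a strict local minimizer for all $0<F<1/5$.

### An isotropic layer

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^q\times(0,H)$ be homogeneous and isotropic, with Lamé constants $\lambda_L,\mu_L>0$. It is clamped at the top and in contact at the bottom. Use multilinear elements on $N^{q+1}$ congruent boxes, so that $p=N^q$. Let $n=qk$, and let the columns of $B$ be the nodal values of $\cos(jx_m)$ for $1\le j\le k$, $1\le m\le q$. These designs preserve the volume.

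By translation and reflection symmetry, $E$ maps $\cos(jx_m)$ to $\beta_{j,N}\sin(jx_m)\mathbf e_m$. By Céa's lemma, $\beta_{j,N}$ tends as $N\to\infty$ to the corresponding coefficient $\beta_j$ of the continuous layer. For the half-space, this coefficient is $\mu_L/(\lambda_L+2\mu_L)\neq0$; see [10]. On a fixed Fourier mode, extension by zero makes the layer a Galerkin approximation of the half-space. So $\beta_j$ tends to this value as $H\to\infty$. Fix $H$ so large that $\beta_1,\dots,\beta_{k+1}\ne0$.

**Theorem 7.** *Let $n=qk$.*

*(i) In every problem of class (T) with regular data, possibly with a linear term added to $f$, the number of local minimizers for small $F$ is at most $3^n\sum_{j\le k}\binom pj$.*

*(ii) For the layer there is $c>0$ with the following property. For every large $N$ there are a cube, a positive target and a nonempty open set of loads for which (T) holds and $\Theta_0$ has an interior minimizer. For almost every such load, $\Theta_F$ has at least $cp^k$ strict local minimizers for all sufficiently small $F>0$. This remains true if a sufficiently small linear term is added to $f$.*

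By Proposition 2, case (ii) includes regular data, so the order $p^k$ is sharp for fixed $n$. It is $p^{n/2}$ in 3D and $p^n$ in 2D.

*Proof.* (i) Condition (R1) forces $|I|\le k$. For each of the $3^n$ faces and each $I$, the manifold $\mathcal M$ is relatively open in an affine space. The strictly convex quadratic $\Theta_0$ has at most one critical point on it. Now apply Theorem 1.

(ii) Let $Q(x)\in\mathbb R^{q\times n}$ have the columns $\beta_j\sin(jx_m)\mathbf e_m$. Choose distinct $\theta_1,\dots,\theta_k\in(0,\pi)$ with $\sin((k+1)\theta_\ell)\ne0$, and put $y_\ell=(\theta_\ell,\dots,\theta_\ell)\in\mathbb R^q$. The functions $\sin j\theta$, $j\le k$, form a Chebyshev system on $(0,\pi)$. Hence the square matrix $Q_*$ obtained by stacking $Q(y_1),\dots,Q(y_k)$ is invertible.

Let $e_0$ be the nodal vector of $\cos((k+1)x_1)$. It is an eigenvector of $\Sigma$, so $B^T\Sigma e_0=0$ for $N>2k+2$. Put

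$$b_*^\ell=\beta_{k+1}\sin((k+1)\theta_\ell)\,\mathbf e_1\neq0,\qquad\xi=Q_*^Tb_*.$$

Call $I=\{i_1,\dots,i_k\}$ *good* if node $i_\ell$ lies within distance $\delta$ of $y_\ell$ for each $\ell$. For a small fixed $\delta$ and all large $N$, there are at least $cp^k$ good sets. For each of them, $(EB)^I$ is close to $Q_*$ and $(Ee_0)^I$ is close to $b_*$. Therefore $\hat a=((EB)^I)^{-T}\xi$ is close to $b_*$, and

$$\langle\hat a^i,(Ee_0)^i\rangle>0\qquad(i\in I).\tag{14}$$

Fix $N$. Start from $l_\tau=0$ and $l_\nu=-\mathbf 1$, for which $\alpha=0$ gives $u=0$ and $\lambda=\mathbf 1$. Choose a cube centered at $0$ on which (T) holds. Choose $e_1$ with $-B^T\Sigma e_1=\xi$, and set

$$\lambda_*=\mathbf 1-\tfrac12e_0-\varepsilon e_1.$$

For a good $I$, formulas (4) and (13) at $\alpha=0$ give $a=\varepsilon\hat a$ and $b=\frac12Ee_0+O(\varepsilon)$. Fix $\varepsilon>0$ so small that the following hold:

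- $\lambda_*>0$;
- the minimizer of $\Theta_0$ is interior;
- $\langle a^i,b^i\rangle>0$ for all good $I$ and all $i\in I$, which is possible by (14).

Now perturb the load slightly and, if desired, the linear part of $f$. For each good $I$ there is a unique design $\alpha^I$ near $0$ with frictionless slip $u_\tau^I=0$. The strict inequalities above persist there.

For almost every load, (R1) holds at all designs. Since $q|I|=n$, no further node is then pinned at $\alpha^I$. So the designs $\alpha^I$ are distinct. Each has a zero-dimensional manifold $\mathcal M$, so it is critical and the Hessian condition is void. Each is therefore a ghost, and Proposition 5 applies. ∎

### The continuous layer

The ghosts above come from individual nodes. The last example shows that discretization is not the only source of such minimizers.

Take the same layer, with elastic energy form $\mathcal A$, and the gap $\alpha\psi$, where $\psi=1+\cos x_1$ and $\alpha\in[-R_0,R_0]$. A *state* is a triple $(u,r,\lambda)$, with $u\in H^1$ clamped at the top and $r,\lambda\in L^2(\Gamma_c)$, such that

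$$\begin{gathered}\mathcal A(u,v)=\int_{\Gamma_c}(\lambda-1)v_\nu+r\cdot v_\tau\quad\text{for all clamped }v,\\ \lambda\ge0,\qquad u_\nu+\alpha\psi\ge0,\qquad|r|\le F\lambda,\\ \int_{\Gamma_c}\lambda(u_\nu+\alpha\psi)=0,\qquad\int_{\Gamma_c}r\cdot u_\tau+F\lambda|u_\tau|=0.\end{gathered}\tag{15}$$

We do not assume uniqueness for $F>0$. Let $\Theta_F(\alpha)$ be the infimum of $\frac12\|\lambda-\lambda_*\|_{L^2}^2$ over all states, with $\inf\emptyset=+\infty$.

**Proposition 8.** *There are $R_0>0$ and a smooth positive target such that $\Theta_0$ is a strictly convex quadratic with $\Theta_0'(0)>0$, while for every small $F>0$ the function $\Theta_F$ has a local minimizer $\alpha_F$ of finite value, with $\alpha_F\to0$.*

*Proof.* Impose $u_\nu=-\alpha\psi$ on $\Gamma_c$. The pressure is $1-\alpha\pi_0$ if $r=0$, and $1-\alpha\pi_1$ if $u_\tau=0$. Here $\pi_0$ and $\pi_1$ are linear combinations of $1$ and $\cos x_1$.

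Their constant terms are equal and positive, because uniform compression causes no slip. Their cosine coefficients differ: since $\beta_1\ne0$, the constraint $u_\tau=0$ strictly raises the energy of that mode. So $\pi_0$ and $\pi_1$ are linearly independent. Choose a small $e$ in their span with

$$\langle\pi_0,e\rangle<0<\langle\pi_1,e\rangle.$$

Put $\lambda_*=1-e$ and take $R_0\|\pi_0\|_\infty<1$. Then $\Theta_0=\frac12\|e-\alpha\pi_0\|^2$, which is strictly increasing on $[0,R_0]$ and has $\Theta_0'(0)>0$.

For $0<\alpha\le cF$ the field with $u_\tau=0$ is a state, because its tangential traction is uniformly $O(\alpha)$. Hence, for small $\alpha>0$,

$$\Theta_F(\alpha)\le\tfrac12\|e-\alpha\pi_1\|^2<\tfrac12\|e\|^2.$$

At $\alpha=0$, testing (15) with $u$ gives $\mathcal A(u,u)\le-\int u_\nu\le0$. Thus $u=0$ and $\Theta_F(0)=\frac12\|e\|^2$ for every $F$.

Consider a sequence of states with bounded objective and convergent $(F,\alpha)$. Then $\lambda$ and $r$ are bounded in $L^2$, and $u$ is bounded in $H^1$. Along a subsequence the tractions converge weakly and the traces of $u$ converge strongly in $L^2$. All relations in (15) pass to the limit, and the objective is weakly lower semicontinuous.

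Consequently $\Theta_F$ attains its minimum over $[0,R_0]$ at some $\alpha_F>0$, with a value below $\frac12\|e\|^2$. Every limit point $\alpha$ of $\alpha_F$ as $F\to0$ satisfies $\Theta_0(\alpha)\le\Theta_0(0)$, so $\alpha=0$. For small $F$ we therefore have $0<\alpha_F<R_0$, and $\alpha_F$ is a local minimizer on $[-R_0,R_0]$. ∎

## Open questions

1. Can the logarithm in Theorem 6(i) be removed?
2. How do the threshold $F_1$ and the number of ghosts behave under mesh refinement for fixed loads? The data in Theorem 7 depend on the mesh.
3. Proposition 8 uses a flat design with identically zero slip. Are such minimizers absent from the continuous problem for generic data?

## References

[1] P. Beremlijski, J. Haslinger, M. Kočvara, J. V. Outrata, Shape optimization in contact problems with Coulomb friction, *SIAM J. Optim.* 13 (2002), 561–587.

[2] P. Beremlijski, J. Haslinger, M. Kočvara, R. Kučera, J. V. Outrata, Shape optimization in three-dimensional contact problems with Coulomb friction, *SIAM J. Optim.* 20 (2009), 416–444; and the talk *Shape optimization in 3D contact problems with Coulomb friction*.

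[3] H. Gfrerer, M. Kočvara, J. V. Outrata, On the role of semismoothness in the implicit programming approach to selected nonsmooth optimization problems, arXiv:2412.05953.

[4] T. Ligurský, Theoretical analysis of discrete contact problems with Coulomb friction, *Appl. Math.* 57 (2012), 263–295.

[5] S. Scholtes, M. Stöhr, How stringent is the linear independence assumption for mathematical programs with complementarity constraints?, *Math. Oper. Res.* 26 (2001), 851–863.

[6] H. Th. Jongen, J.-J. Rückmann, V. Shikhman, MPCC: critical point theory, *SIAM J. Optim.* 20 (2009), 473–484.

[7] S. Lämmel, V. Shikhman, On stability of the Scholtes regularization for mathematical programs with complementarity constraints, arXiv:2501.07383.

[8] S. Schechtman, The gradient's limit of a definable family of functions admits a variational stratification, arXiv:2402.08272.

[9] M. Aizenman, A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$, *Duke Math. J.* 45 (1978), 809–813.

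[10] K. L. Johnson, *Contact Mechanics*, Cambridge University Press, 1985.
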